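# Linear or Logarithmic: A Dichotomy for Conic Programs with Extreme Ray Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear function is maximized over a closed nonconvex cone $X$ of rank-one elements of a pointed hyperbolicity cone $\Lambda$, subject to $m$ packing constraints from the dual cone of $\Lambda$. Replacing $X$ by its convex hull changes the optimal value by a factor of at most $m$. We show that if the worst-case factor is at most $(1-\epsilon)k$ for a single number $k$ of constraints, then it is $O(k\epsilon^{-2}\ln(2+m))$ for every $m$, with an absolute constant. Moreover, every point of the convex hull is then the mean of a random element of $X$ with dimension-free exponential tails. Consequently, for any family of cones in Euclidean spaces, the convex hull relaxation of quadratic maximization under $m$ centered ellipsoid constraints has a worst-case gap that is bounded, of order $\ln m$, or exactly $m$. When the extreme rays of $\Lambda$ have rank one and $X$ is their union, the gap is determined, up to a logarithmic factor, by the largest dimension of a polyhedral face. The logarithmic bound extends to elements of bounded rank under a stronger hypothesis.

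**Key words.** Conic program relaxation, extreme rays, hyperbolicity cone, approximate S-lemma, randomized rounding, subgaussian vector.

## 1 Introduction

Two kinds of bounds are known for the semidefinite relaxation of quadratic maximization over $m$ ellipsoids with a common center. Decomposing a solution of the relaxation into rank-one matrices gives a factor that grows like a power of $m$ [3, 17, 21]. Random rounding gives the factor $O(\ln m)$ of Nemirovski, Roos and Terlaky [16]. Tseng [23] observed that the first approach needs little more than convexity, and carried it over to programs whose variables lie in the extreme rays of a general cone. The second approach uses a Gaussian or Rademacher vector, and a general set of rays offers no such vector. We ask which sets of rays nevertheless admit the logarithmic bound. For rank-one rays the answer is simple: the trivial bound has to be beaten once.

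Let $\mathcal H$ be a finite-dimensional real Hilbert space and let $\Lambda\subset\mathcal H$ be a closed pointed hyperbolicity cone. The definition, and that of the rank of an element, are recalled in Section 2. Examples are the semidefinite cone $\mathcal S^n_+$ with the usual rank, its linear sections, and products of second-order cones. Let $X\subset\Lambda$ be a closed cone, not assumed convex, and let $K:=\operatorname{conv}X$. Consider

$$v_{\rm ECP}:=\sup\{\langle b^0,x\rangle:\ \langle b^j,x\rangle\le1,\ j=1,\dots,m,\ \ x\in X\},\tag{1}$$

where $b^0\in\mathcal H$ and $b^1,\dots,b^m$ belong to the dual cone $\Lambda^*$. Its relaxation is

$$v_{\rm CP}:=\sup\{\langle b^0,x\rangle:\ \langle b^j,x\rangle\le1,\ j=1,\dots,m,\ \ x\in K\}.\tag{2}$$

The *gap* $\gamma(m)$ is the least $\gamma\ge1$ such that $v_{\rm CP}\le\gamma\,v_{\rm ECP}$ for all such data. Always $\gamma(m)\le m$. Equality holds if $X$ is the union of the extreme rays of an orthant of dimension at least $m$.

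The main example is $\Lambda=\mathcal S^n_+$ and $X=\{vv^T:v\in V\}$, where $V=-V$ is an arbitrary closed cone in $\Re^n$. Then $X$ is the union of the extreme rays of $K$, and (1) reads

$$\sup\{v^TA^0v:\ v^TA^jv\le1,\ j=1,\dots,m,\ \ v\in V\},\qquad A^1,\dots,A^m\in\mathcal S^n_+.\tag{3}$$

Logarithmic bounds are known for particular sets. Besides $V=\Re^n$ [16], they cover one additional indefinite quadratic constraint [4, 10], matrices of bounded rank [20], and Euclidean Jordan algebras [6]. These proofs rely on an explicit distribution. For general sets, attention has centered on exactness: see Li and Xie [15] for convex hull relaxations, and [2, 11, 12] for cones generated by rank-one elements. Tseng [23] states the bound $m-1$ for cones with the Sturm–Zhang decomposition property. We know of no earlier result that deduces a logarithmic bound from a bound for a fixed number of constraints.

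**Assumption 1** *The elements of $X$ have rank at most one, and $\gamma(k)\le(1-\epsilon)k$ for some integer $k$ and some $\epsilon\in(0,1)$. We put $\kappa:=k/\epsilon^2$.*

**Theorem 1** *There is an absolute constant $C$ such that the following hold under Assumption 1.*

**(a)** *For every $m$, we have $\gamma(m)\le C\kappa\ln(2+m/\kappa)$.*

**(b)** *For every $x\in K$ there is a random $Y\in X$ with $\mathbb EY=x$ such that*

$$\mathbb E\exp\left(\frac{\langle b,Y\rangle}{C\kappa^3}\right)\le2\qquad\text{for all }b\in\Lambda^*\text{ with }\langle b,x\rangle\le1.$$

Neither bound depends on the dimension. For fixed $\epsilon\le1/2$, the order of (a) in $k$ and $m$ cannot be improved (Section 6). For (3), part (b) says that every $x\in K$ is the covariance of a subgaussian vector supported on $V$. This vector can replace the Gaussian under any norm constraint (Corollary 2).

The Sturm–Zhang property says that if $x\in K$ and $\langle b,x\rangle\le0$, then $x$ is a sum of elements $z\in X$ with $\langle b,z\rangle\le0$. Taking $b=\pm(b^1-b^2)$ shows that it implies $\gamma(2)=1$. For rank-one rays, Tseng's hypothesis therefore already forces a gap of $O(\ln m)$. More generally, no growth rate between logarithmic and linear can occur.

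**Corollary 1** *Let $\mathcal V$ be a nonempty family of closed cones $V=-V$ in Euclidean spaces of arbitrary dimensions. Let $\Gamma(m)$ be the supremum over $V\in\mathcal V$ of the gap between (3) and its relaxation (2). Then exactly one of the following holds: $\Gamma$ is bounded; $\Gamma(m)$ is of order $\ln m$ as $m\to\infty$; or $\Gamma(m)=m$ for every $m$. The first case occurs if and only if $\dim\operatorname{span}V$ is bounded on $\mathcal V$.*

For higher rank, we need a larger initial saving. Some bound on the rank is necessary (Section 7).

**Theorem 2** *Suppose that the elements of $X$ have rank at most $r$, where $r\ge1$, and that $\gamma(k)\le k/(400r^3)$ for some $k$. Then $\gamma(m)\le C_r\,k\ln(2+m/k)$ for every $m$, where $C_r$ depends only on $r$.*

When $K=\Lambda$, the parameter $\kappa$ can be read off from the faces.

**Theorem 3** *Suppose that all extreme rays of $\Lambda$ have rank one and that $X$ is their union. Let $s\ge1$ be the largest dimension of a polyhedral face of $\Lambda$. Then, with $C$ absolute,*

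$$\min\{m,s\}\le\gamma(m)\le Cs\ln(2+m/s)\qquad\text{for every }m.$$

These theorems concern the gap. They do not assert that (2) can be solved efficiently, which depends on $X$.

The proofs construct the missing random vector by repeated merging. We draw $k$ independent rays, and decompose their average again into rays to which no single input contributes much. The hypothesis provides this step, but gives no control over its correlations with the inputs. We show that exponential tails emerge regardless.

The form of Theorem 1 is modeled on Pisier's theorem that excluding one finite-dimensional $\ell_1$ space forces nontrivial type [18]. The merging step is reminiscent of Kac's collision model [13], and its fixed point is a recursive tree process in the sense of [1]. The splitting of an operator into a small part and a finite-rank part, used in Section 4, follows the classical idea of Doeblin and Fortet [5].

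Throughout, we write $b(y):=\langle b,y\rangle$. Following [23], a *C-decomposition* of $x\in K$ is a representation of $x$ as a finite sum of elements of $X$. The smallest face of $\Lambda$ containing $z$ is denoted by $F(z)$; it contains every term of a C-decomposition of $z$. The letter $C$ denotes constants that may change from line to line. They depend only on $r$, and so are absolute when $r=1$.

## 2 Decompositions in Hyperbolicity Cones

A homogeneous polynomial $p$ on $\mathcal H$ is *hyperbolic* along $e$ if $p(e)>0$ and $t\mapsto p(y+te)$ has only real roots for every $y$. Its cone $\Lambda$ is the closure of the component of $\{p\ne0\}$ containing $e$. We use the following standard facts [7, 19]. The cone $\Lambda$ is convex. For $x\in\operatorname{int}\Lambda$ and $y\in\mathcal H$,

$$p(x+ty)=p(x)\prod_j(1+t\lambda_j)$$

with real $\lambda_j$, called the *eigenvalues of $y$ relative to $x$*. They are all nonnegative exactly when $y\in\Lambda$. The number of nonzero ones does not depend on $x$ and is the *rank* of $y$. Finally, $p$ has no complex zero with imaginary part in $\pm\operatorname{int}\Lambda$.

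Given $b^1,\dots,b^m\in\Lambda^*$, put $N(y):=\max_jb^j(y)$.

**Lemma 1** **(a)** *Every $x\in K$ has a C-decomposition $x=\sum_lz^l$ with $\sum_lN(z^l)\le\gamma(m)N(x)$.*

**(b)** *Let $\gamma\ge1$. Suppose that, for all $b^1,\dots,b^m\in\Lambda^*$, every $x\in K$ with $N(x)\le1$ is the mean of a random $Y\in X$ with $\mathbb EN(Y)\le\gamma$. Then $\gamma(m)\le\gamma$.*

**Proof.** (a) Let $\hat N(x)$ be the infimum of $\sum_lN(z^l)$ over C-decompositions of $x$, with $\hat N=\infty$ outside $K$. By Carathéodory's theorem, $\dim\mathcal H+1$ terms suffice. They lie in the compact set $\Lambda\cap(x-\Lambda)$. Hence the infimum is attained, and $\hat N$ is lower semicontinuous and sublinear. It is therefore the supremum of its linear minorants $b^0$. Each of these satisfies $b^0\le N$ on $X$, so $v_{\rm ECP}\le1$ and $v_{\rm CP}\le\gamma(m)$. Thus $b^0(x)\le\gamma(m)N(x)$.

(b) If $v_{\rm ECP}<\infty$, then $b^0\le v_{\rm ECP}N$ on $X$. Take expectations. ■

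A C-decomposition $x=\sum_{l=1}^nz^l$ gives a random element with mean $x$: take $Y=nz^l$ with $l$ uniform. Since $N\le\sum_jb^j$, this proves $\gamma(m)\le m$.

The next lemma is the only use of hyperbolicity in Theorems 1 and 2. For $y^i=v_iv_i^T$, it is the triangle inequality applied to $v=\sum_i(v_i^Tz^+v)v_i$, where $z^+$ is the pseudoinverse of $z=\sum_iy^i$.

**Lemma 2** *Let $y^1,\dots,y^k\in\Lambda$ have rank at most $r$, and let $z=\sum_iy^i$. There exist $\ell^1,\dots,\ell^k\in\Lambda^*$ with $\ell^i(z)\le r$ such that*

$$\sqrt{b(y)}\le\sum_i\sqrt{\ell^i(y)\,b(y^i)}\qquad\text{for all }b\in\Lambda^*,\ y\in F(z).\tag{4}$$

**Proof.** For $\eta>0$, put $y^0:=\eta e$ and $z_\eta:=z+\eta e$, and define

$$\ell^i_\eta(y):=-D^2\ln p(z_\eta)[y^i,y],\qquad i=0,\dots,k.$$

Fix $y\in\Lambda$ and let $g_y(x):=Dp(x)[y]/p(x)$. For $x\in\operatorname{int}\Lambda$, this is the sum of the eigenvalues of $y$ relative to $x$. Hence $g_y(x)x-y\in\Lambda$.

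For $u_0,\dots,u_k>0$, consider the real rational function

$$\varphi(\zeta):=g_y(x(\zeta)),\qquad x(\zeta):=\sum_{i=0}^k\frac{y^i}{1+\zeta u_i}.$$

If $\operatorname{Im}\zeta>0$, then $\operatorname{Im}x(\zeta)\in-\operatorname{int}\Lambda$. All roots $t_j$ of $t\mapsto p(x(\zeta)+ty)$ then lie in the open upper half-plane, so $\varphi(\zeta)=-\sum_j1/t_j$ has nonnegative imaginary part. A real rational function with this property has the form $\alpha_0+\alpha_1\zeta-\sum_jc_j/(\zeta-\zeta_j)$, with $\alpha_1,c_j\ge0$ and $\zeta_j$ real. Since $0$ is not a pole, $0\le\alpha_1\le\varphi'(0)$. As $g_y$ is homogeneous of degree $-1$, this says

$$0\le g_y\Big(\sum_iy^i/u_i\Big)\le\sum_iu_i\ell^i_\eta(y).$$

It follows that $\ell^i_\eta\in\Lambda^*$, and that $b(y)\le\big(\sum_iu_i\ell^i_\eta(y)\big)\big(\sum_ib(y^i)/u_i\big)$ for $b\in\Lambda^*$. Taking the infimum over $u$ gives (4) for the $\ell^i_\eta$, with an extra term $i=0$.

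For $i\ge1$, we have $\ell^i_\eta(z)\le\ell^i_\eta(z_\eta)=g_{y^i}(z_\eta)\le r$, because the eigenvalues of $y^i$ relative to $z_\eta$ lie in $[0,1]$. If $\lambda_j$ are the eigenvalues of $z$ relative to $e$, then

$$\sum_{i\ge1}\ell^i_\eta(e)=\sum_j\frac{\lambda_j}{(\lambda_j+\eta)^2}=\frac{\ell^0_\eta(z)}{\eta}.$$

This stays bounded as $\eta\to0$. So the $\ell^i_\eta$ with $i\ge1$ converge along a subsequence, and $\ell^0_\eta(y)\to0$ for $y\in F(z)$. Passing to the limit proves the lemma. ■

Apply Lemma 1(a) to the constraints $\ell^1,\dots,\ell^k$. For any $y^1,\dots,y^k\in X$ of rank at most $r$, we obtain a C-decomposition $z=\sum_lz^l$ and vectors $a^l:=(\ell^i(z^l))_i\in\Re^k_+$ such that

$$\sum_l\|a^l\|_\infty\le r\gamma(k),\qquad\sum_la^l_i\le r,\qquad\sqrt{b(z^l)}\le\sum_i\sqrt{a^l_i\,b(y^i)}\quad(b\in\Lambda^*).\tag{5}$$

We first turn a small saving into a large one.

**Lemma 3** *Under Assumption 1, $\gamma(m)\le4\sqrt{\kappa m}$ for every $m$.*

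**Proof.** Let $x\in K$ with $N(x)\le1$, and put $N_2(y):=(\sum_jb^j(y)^2)^{1/2}$. Choose a C-decomposition $x=\sum_lx^l$ minimizing $G:=\sum_lN_2(x^l)$. The minimum is attained as in Lemma 1. By Lemma 1(b), it suffices to show $G\le4\sqrt{km}/\epsilon$. We may assume $G>0$.

Draw $y^1,\dots,y^k$ independently, each equal to $x^l/N_2(x^l)$ with probability $N_2(x^l)/G$. Then $N_2(y^i)=1$ and $\mathbb Eb^j(y^i)\le1/G$. With $\theta:=\sqrt{km}/G$, some outcome therefore satisfies

$$\Delta:=\sum_j\sum_{i\ne i'}b^j(y^i)b^j(y^{i'})\le k\theta^2.$$

Fix it and decompose $z=\sum_iy^i$ as in (5). We have $\sum_lN_2(z^l)\ge k$. Otherwise, exchanging a small multiple of $z$ inside $\sum_lx^l$ would reduce $G$.

Let $f_j:=\max_ib^j(y^i)$ and $\rho_j:=b^j(z)-f_j$. Separating the largest $b^j(y^i)$ in (5) and applying Cauchy–Schwarz to the other terms gives

$$\sqrt{b^j(z^l)}\le\sqrt{\|a^l\|_\infty f_j}+\sqrt{\|a^l\|_1\rho_j}.$$

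Multiply by $\sqrt{b^j(z^l)}$, take the Euclidean norm in $j$, and sum over $l$ using Cauchy–Schwarz. This yields

$$k\le\Big((1-\epsilon)k\sum_jb^j(z)f_j\Big)^{1/2}+\Big(k\sum_jb^j(z)\rho_j\Big)^{1/2}.$$

The first sum is at most $\sum_jb^j(z)^2=k+\Delta$. The second is at most $\Delta$, since $\rho_j\le b^j(z)-b^j(y^i)$ for each $i$. Hence

$$1\le\sqrt{(1-\epsilon)(1+\theta^2)}+\theta\le1-\epsilon/2+2\theta,$$

so $\theta\ge\epsilon/4$. ■

## 3 Rounding by Repeated Merging

In this section the elements of $X$ have rank at most $r$, and $k,\delta$ satisfy

$$2r\gamma(k)/k\le\delta\le1/(200r^2).\tag{6}$$

A *merger* of $y^1,\dots,y^k\in X$ is a random pair $(Y,a)\in X\times\Re^k_+$ such that

$$\mathbb EY=\frac1k\sum_iy^i,\qquad\mathbb Ea_i\le\frac rk,\tag{7}$$

and, almost surely,

$$\|a\|_\infty\le\delta,\qquad\|a\|_1\le2r,\qquad\sqrt{b(Y)}\le\sum_i\sqrt{a_i\,b(y^i)}\quad\text{for all }b\in\Lambda^*.\tag{8}$$

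Every tuple has a merger with finitely many values. Indeed, take (5), discard zero terms, and put

$$\pi_l:=\frac{\|a^l\|_\infty}{2r\gamma(k)}+\frac{\|a^l\|_1}{2rk}.$$

These numbers are positive and have sum at most 1. Let $(Y,a)=(z^l,a^l)/(k\pi_l)$ with probability $\pi_l$, and let $(Y,a)=(0,0)$ otherwise.

Let $M:=8r+2$. A *profile* is a function $h$ on $[0,\infty)$ such that

$$h(\lambda)=\lambda^2\quad(\lambda\le1),\qquad\lambda^{3/2}\le h(\lambda)\le M\lambda^3\quad(\lambda>1).$$

Write $h^*(\xi):=\sup_{\lambda\ge0}(\lambda\xi-h(\lambda))$ for $\xi\ge0$. Testing $\lambda=\min\{\xi/2,1\}$, and using Young's inequality, gives

$$\xi^2\le4h^*(\xi)+4h^*(\xi)^2,\qquad h^*(\xi)\le\xi^2+\xi^3.\tag{9}$$

Let $h^0$ be the largest profile and let $\psi:=(h^0)^*$. Note that $h^0(\lambda)\le\lambda^2+M\lambda^3$. If $a$ satisfies (8) and $0\le c_i\le\sqrt{2a_i}$, then $\sum_ic_i^2\le4r$ and $\sum_ic_i^3\le1/2$. Therefore

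$$\lambda^{3/2}+\sum_ih^0(c_i\lambda)\le h^0(\lambda)\qquad(\lambda>1).\tag{10}$$

We now fix two constants, depending only on $r$. Put $d(S):=\max\{1,\sqrt{S/(9M)}\}$ and choose $\beta\ge1$ such that

$$(S+S^2)\exp(-\beta d(S))\le1/6\qquad\text{for all }S\ge0.$$

Then, using (9), choose $C_0$ such that every profile satisfies

$$\exp(\beta h^*(\xi))\le1+C_0\xi^2/2\qquad(0\le\xi\le8M).\tag{11}$$

The following estimate drives both parts of Theorem 1.

**Lemma 4** *Let $(\xi_i,h_i)$, $i=1,\dots,k$, be independent pairs, each consisting of a nonnegative random variable and a random profile, with $\mathbb E\exp(\beta h_i^*(\xi_i))\le1+1/k$. Let $\mathcal F$ be the $\sigma$-field they generate. Suppose that random variables $\xi,c_1,\dots,c_k\ge0$ and a random profile $h$ satisfy*

$$\xi\le\sum_ic_i\xi_i,\qquad h(\lambda)\ge\lambda^{3/2}+\sum_ih_i(c_i\lambda)\quad(\lambda>1),$$

$$\mathbb E[\xi^2\mid\mathcal F]\le\frac2k\sum_i\xi_i^2,\qquad\mathbb E\xi^2\le\frac1{C_0k}.$$

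*Then $\mathbb E\exp(\beta h^*(\xi))\le1+1/k$.*

**Proof.** Put $S:=\sum_ih_i^*(\xi_i)$, so that $\mathbb E\exp(\beta S)\le3$. For $\lambda>1$,

$$\lambda\xi\le\sum_ih_i(c_i\lambda)+S\le h(\lambda)-\lambda^{3/2}+S.\tag{12}$$

Thus $D:=S-\lambda\xi+h(\lambda)$ satisfies $D\ge\lambda^{3/2}>1$. Applying (12) at $2\lambda$ gives

$$2(S-D)\le2\lambda\xi\le S+8M\lambda^3\le S+8MD^2.$$

Hence $S\le9MD^2$, and so $\lambda\xi-h(\lambda)\le S-d(S)$ for all $\lambda>1$.

If $\xi>8M$, then $2\xi-h(2)>\xi$, so values $\lambda\le1$ do not affect $h^*(\xi)$. On this event, $h^*(\xi)\le S-d(S)$. By Markov's inequality and (9), the event has conditional probability at most $(S+S^2)/k$ given $\mathcal F$. Therefore

$$\mathbb E[\exp(\beta h^*(\xi));\ \xi>8M]\le\frac1k\,\mathbb E\big[(S+S^2)\exp(\beta S-\beta d(S))\big]\le\frac1{2k}.$$

By (11), the complementary event contributes at most $1+1/(2k)$. ■

Put $\tau_0:=C_0k$. Call a random $Y\in X$ *$\tau$-good for $x$* if $\mathbb EY=x$ and

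$$\mathbb E\exp\Big(\beta\psi\big(\sqrt{b(Y)/\tau}\big)\Big)\le1+\frac1k\qquad\text{for all }b\in\Lambda^*\text{ with }b(x)\le1.$$

By (9), $\xi^3+\xi^2\exp(\beta\psi(\xi)/2)\le C(\exp(\beta\psi(\xi))-1)$. So for a $\tau$-good $Y$ and such a $b$, the variable $\xi=\sqrt{b(Y)/\tau}$ satisfies

$$\mathbb E\xi^3\le C/k,\qquad\mathbb E[\xi^2\exp(\beta\psi(\xi)/2)]\le C/k.\tag{13}$$

**Lemma 5** **(a)** *Let $Y^1,\dots,Y^k$ be independent and $\tau$-good for $x$, where $\tau\ge\tau_0$. If $(Y,a)$ is, conditionally on them, a merger of $Y^1,\dots,Y^k$, then $Y$ is $\tau'$-good for $x$, where $\tau'=\max\{\tau/2,\tau_0\}$.*

**(b)** *Every $x\in K$ has a $\tau_0$-good $Y$ taking finitely many values.*

**Proof.** (a) Apply Lemma 4 with $\xi=\sqrt{b(Y)/\tau'}$, $\xi_i=\sqrt{b(Y^i)/\tau}$, $c_i=\sqrt{2a_i}$ and $h=h_i=h^0$. Its hypotheses follow from (7), (8) and (10).

(b) Take a C-decomposition $x=\sum_{l=1}^nz^l$, and let $Y=nz^l$ with $l$ uniform. If $b(x)\le1$, then $b(Y)\le n$. By (11), $Y$ is $\max\{n,\tau_0\}$-good. Apply (a) $\lceil\log_2n\rceil$ times. ■

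Since $\psi(\xi)$ grows only like $\xi^{3/2}$, Lemma 5 gives a power of $\ln m$. Applying it twice removes the loss.

**Proof of Theorem 2.** Condition (6) holds with $\delta=1/(200r^2)$. Let $x\in K$ with $N(x)\le1$, and put $q:=\lceil\ln(2+m/k)\rceil$ and $n:=kq$.

Let $Y^1,\dots,Y^n$ be independent copies of the element in Lemma 5(b), and let $Z$ be their average. Conditionally on them, let $Y$ be $\tau_0$-good for $Z$ with finitely many values. Then $\mathbb EY=x$ and $Y\in F(Z)$.

Let $\ell^1,\dots,\ell^n$ be given by Lemma 2 for $Y^1,\dots,Y^n$, and put $a_i:=\ell^i(Y)$. Since $\ell^i(Z)\le r/n$, we have $\mathbb Ea_i\le r/n$. Applying (13) conditionally to $b=n\ell^i/r$ gives $\mathbb Ea_i^{3/2}\le C\sqrt k\,n^{-3/2}$. Hence

$$U:=\sum_ia_i+\Big(\sqrt q\sum_ia_i^{3/2}\Big)^{2/3}\qquad\text{satisfies}\qquad\mathbb EU\le C.$$

Fix $j$, and put $\xi_i:=\sqrt{b^j(Y^i)/\tau_0}$ and $S_j:=\sum_i\psi(\xi_i)$. If $U=0$, then $Y=0$ by (4). Otherwise, let $\lambda:=\sqrt{q/U}$. By (4),

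$$\lambda\sqrt{b^j(Y)/\tau_0}\le\sum_ih^0(\lambda\sqrt{a_i})+S_j\le(1+M)q+S_j.$$

Thus $b^j(Y)\le CkqU$ whenever $S_j\le4q/\beta$. For the remaining event, use $\mathbb E[Y\mid Y^1,\dots,Y^n]=Z$, symmetry, independence and (13):

$$\begin{aligned}\mathbb E[b^j(Y);\ S_j>4q/\beta]&=\tau_0\,\mathbb E[\xi_1^2;\ S_j>4q/\beta]\\&\le\tau_0\exp(-2q)\,\frac Ck\Big(1+\frac1k\Big)^{n-1}\le C\exp(-q).\end{aligned}$$

Summing over $j$ gives $\mathbb EN(Y)\le Ckq+Cm\exp(-q)\le Ckq$. Lemma 1(b) completes the proof. ■

**Proof of Theorem 1(a).** By Lemma 3, $k':=\lceil1600^2\kappa\rceil$ satisfies $\gamma(k')\le k'/400$. Apply Theorem 2 with $r=1$ and $k'$ in place of $k$. ■

## 4 Subgaussian Rounding

We now prove Theorem 1(b), so $r=1$. Fix a real Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals 1 on $[-1,1]$, and vanishes outside $[-\pi,\pi]$. Then $|\chi|\le1$. For integers $n$, put

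$$\mu_n:=\sup_{0<a\le\delta}a\,|\chi(n+\ln a)|.$$

We have $\mu_n\le\min\{\delta,C(1+|n|)^{-16}\}$. So we can fix an absolute $\delta\le1/200$ for which

$$\sum_n\mu_n^{1/8}\le1/4.\tag{14}$$

By Lemma 3, we may replace $k$ by an integer at most $C\kappa$ for which (6) holds. Fix $x\in K$.

**Lemma 6** *There is a $\tau_0$-good law $\nu$ for $x$, and a rule for merging tuples, such that merging $k$ independent samples from $\nu$ produces an element with law $\nu$.*

**Proof.** The set $\mathcal P$ of $\tau_0$-good laws for $x$ is convex and nonempty. Applying (13) to some $b\in\operatorname{int}\Lambda^*$ bounds $\mathbb E\|Y\|^{3/2}$ on $\mathcal P$. So $\mathcal P$ is tight and uniformly integrable. By Fatou's lemma, it is weakly compact.

For $\nu\in\mathcal P$, let $\Phi(\nu)$ be the set of all laws of $Y$, where $Y^1,\dots,Y^k$ are independent with law $\nu$ and $(Y,a)$ is conditionally a merger of them. This set is convex, and it lies in $\mathcal P$ by Lemma 5(a).

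It is also nonempty. Indeed, by (7) and (8), the laws of the mergers of a tuple form a nonempty compact set that depends upper semicontinuously on the tuple. Such a correspondence has a Borel selection [14].

Finally, $\Phi$ has a closed graph. The joint laws of $(Y^1,\dots,Y^k,Y,a)$ are tight, and (8) is a closed condition. The conditional form of (7) can be tested against bounded nonnegative continuous functions of $Y^1,\dots,Y^k$, so it passes to the limit by uniform integrability. The Kakutani–Fan–Glicksberg theorem [8] gives $\nu\in\Phi(\nu)$. ■

By Kolmogorov's extension theorem, there is a random labeling $\omega$ of the infinite $k$-ary tree with the following description. The nodes in each generation carry independent elements with law $\nu$. Each node's element, together with the weights on the edges to its children, is produced from the children's elements by the rule of Lemma 6, using fresh randomness.

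Write $Y$ for the element at the root, $a_1,\dots,a_k$ for its edge weights, and $\omega_1,\dots,\omega_k$ for the subtrees at its children. These subtrees are independent copies of $\omega$, and $\mathbb E[a_i\mid\omega_1,\dots,\omega_k]\le1/k$. For a node $u$ of depth $|u|$, let $A_u\le\delta^{|u|}$ be the product of the weights on the path from the root to $u$.

Let

$$g(\theta):=\frac{\sin^2(\theta/2)}{\theta^2}+\frac{\cos^2(\theta/2)}{(\theta+\pi)^2},\qquad w(\theta):=\sum_{u:\,A_u>0}A_u\,g(\theta+\ln A_u).$$

The function $g$ is bounded above and below by constant multiples of $1/(1+\theta^2)$. Its Fourier transform is supported in $[-1,1]$. Thus $w(\theta)$ is a smoothed total weight of the nodes with $A_u$ near $\exp(-\theta)$. We need to control it at all scales at once.

**Lemma 7** $\ \mathbb E\sup_{\theta\in\Re}w(\theta)^2\le Ck^2$.

**Proof.** *Step 1: first moments.* Start from a sample of $\nu$. Repeatedly merge the current element, placed in a uniformly random position, with $k-1$ fresh samples. Let $\Pi_t$ be the product of the first $t$ weights that the current element receives. Because $\nu$ is stationary,

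$$\mathbb Ew(\theta)=\sum_{t\ge0}\mathbb E[k^t\Pi_t\,g(\theta+\ln\Pi_t)].$$

The process $k^t\Pi_t$ is a nonnegative supermartingale starting at 1. Since $\Pi_{t+1}\le\delta\Pi_t$, the sequence $\theta+\ln\Pi_t$ visits each unit interval at most once. Optional stopping at that visit gives

$$\mathbb Ew(\theta)\le\sum_{n\in\mathbb Z}\ \sup_{[n,n+1]}g\le C.$$

*Step 2: a linear recursion.* Write $w_j:=w(j)$ for integers $j$. The bounds on $g$ give $w(\theta')\le C(1+(\theta-\theta')^2)w(\theta)$, so it suffices to bound $\sup_jw_j$. The sampling theorem, applied to each translate of $g$, gives the absolutely convergent expansion $w(\theta)=\sum_jw_j\chi(\theta-j)$. Substitute this into

$$w(j;\omega)=g(j)+\sum_ia_iw(j+\ln a_i;\omega_i).$$

We obtain

$$w_j=g(j)+\sum_nT_nw_{j-n},\qquad(T_nf)(\omega):=\sum_i\alpha_{in}f(\omega_i),\tag{15}$$

where $\alpha_{in}:=a_i\chi(n+\ln a_i)$, taken to be zero if $a_i=0$. Note that $|\alpha_{in}|\le\min\{a_i,\mu_n\}$.

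All norms below are taken with respect to the law of $\omega$. Expanding the square gives

$$\|T_nf\|_2^2\le\mu_n\|f\|_2^2+\iint H_n(\omega',\omega'')f(\omega')f(\omega''),\tag{16}$$

with the symmetric kernel

$$H_n(\omega',\omega''):=\sum_{i\ne i'}\mathbb E[\alpha_{in}\alpha_{i'n}\mid\omega_i=\omega',\ \omega_{i'}=\omega''].$$

We have $|H_n|\le k\mu_n$ and $\iint|H_n|\le\mathbb E\|a\|_1^2\le4$. Consequently,

$$\|T_nf\|_2\le\sqrt{\mu_n}\,\big(\|f\|_2+\sqrt k\,\|f\|_1\big),\qquad\iint H_n^2\le4k\mu_n.\tag{17}$$

*Step 3: second moments.* Restrict the sum defining $w$ to $|u|<t$, and let $B_t$ be the supremum over $j$ of the $L^2$ norms of the restricted sums. These sums are bounded and obey (15), with $t+1$ on the left and $t$ on the right. By (14), (17) and Step 1,

$$B_{t+1}\le C+(B_t+C\sqrt k)/4,\qquad B_0=0.$$

Monotone convergence gives $B:=\sup_j\|w_j\|_2\le C\sqrt k$.

*Step 4: removing a part of finite rank.* By (17), the integral operator $H_n$ has at most $4k\mu_n^{1/2}$ eigenvalues exceeding $\mu_n^{1/4}$. Let $P_n$ be the orthogonal projection onto the span of their eigenvectors, and put $R_n:=T_n(I-P_n)$. By (16), $\|R_n\|^2\le2\mu_n^{1/4}$. Hence $\sum_n\|R_n\|\le1/2$.

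Let $E$ be spanned by the constants and the ranges of all $T_nP_n$. By (14), $\dim E\le k+1$. By (15),

$$e_j:=w_j-\sum_nR_nw_{j-n}\in E,\qquad\|e_j\|_2\le2B.$$

Iteration gives the series

$$w_j=\sum_{t\ge0}\ \sum_{n_1,\dots,n_t}R_{n_1}\cdots R_{n_t}\,e_{j-n_1-\cdots-n_t},$$

which converges absolutely in $L^2$. Let $(\phi_i)$ be an orthonormal basis of $E$. For any bounded operator $R$, almost surely

$$\sup_j|Re_j|\le2B\Big(\sum_i(R\phi_i)^2\Big)^{1/2}.$$

The right side has $L^2$ norm at most $2B\sqrt{k+1}\,\|R\|$. Summing over the series gives $\|\sup_jw_j\|_2\le4B\sqrt{k+1}\le Ck$. ■

**Proof of Theorem 1(b).** Define $h_\omega(\lambda):=\lambda^2$ for $\lambda\le1$, and

$$h_\omega(\lambda):=\lambda^{3/2}+\sum_ih_{\omega_i}(\sqrt{a_i}\,\lambda)\qquad(\lambda>1).\tag{18}$$

The recursion terminates because $a_i\le\delta$. Starting from $h^0_\omega:=h^0$, define $h^{t+1}_\omega$ in the same way with $h^t$ on the right of (18). By (10), each $h^t_\omega$ is a profile. It agrees with $h_\omega$ on $[0,\delta^{-t/2}]$.

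Let $b\in\Lambda^*$ with $b(x)\le1$, and put $\xi:=\sqrt{b(Y)/\tau_0}$. We claim that $\mathbb E\exp(\beta(h^t_\omega)^*(\xi))\le1+1/k$ for all $t$. The case $t=0$ says that $\nu$ is $\tau_0$-good. The inductive step is Lemma 4 with $c_i=\sqrt{a_i}$. By Fatou's lemma,

$$\mathbb E\exp(\beta h_\omega^*(\xi))\le2.\tag{19}$$

For $\lambda>1$, unfold (18). Each node with $\lambda^2A_u>1$ contributes $(\lambda^2A_u)^{3/4}$. Each of its children at which the recursion stops contributes at most 1. Since $\exp(-\theta/4)\le Cg(\theta)$ for $\theta\ge0$,

$$h_\omega(\lambda)\le(k+1)\sum_{u:\,\lambda^2A_u>1}(\lambda^2A_u)^{3/4}\le Ck\lambda^2\,w(2\ln\lambda).$$

By Lemma 7, there is a random $W\ge1$, not depending on $b$, such that $h_\omega(\lambda)\le W\lambda^2$ for all $\lambda$ and $\|W\|_2\le Ck^2$. Adding the constant $\|W\|_2$ to $W$, we may also assume $\|W\|_2\le2\,\mathbb EW$. Now $h_\omega^*(\xi)\ge\xi^2/(4W)$, so (19) yields

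$$\mathbb E\exp\left(\frac{\beta\,b(Y)}{4\tau_0W}\right)\le2.$$

Change the probability measure by the density $W/\mathbb EW$, and put $\tilde Y:=(\mathbb EW/W)Y\in X$. Under the new measure, $\tilde Y$ has mean $x$. By Cauchy–Schwarz,

$$\tilde{\mathbb E}\exp\left(\frac{\beta\,b(\tilde Y)}{8\tau_0\,\mathbb EW}\right)\le\frac{\sqrt2\,\|W\|_2}{\mathbb EW}\le4.$$

Halving the exponent reduces the bound to 2, by Jensen's inequality. Finally, $\tau_0\,\mathbb EW\le Ck^3\le C\kappa^3$. ■

## 5 Semidefinite Cone

Suppose that $\Lambda=\mathcal S^n_+$ and $X=\{vv^T:v\in V\}$, as in (3).

**Proof of Corollary 1.** If $\Gamma(k)<k$ for some $k$, then Theorem 1(a) gives $\Gamma(m)=O(\ln m)$. Otherwise $\Gamma(m)=m$ for all $m$.

Suppose that $V$ contains $d$ linearly independent vectors $v_i$. Choose a linear map $L$ taking them to the coordinate vectors of $\Re^d$. Maximize $\|Lv\|_2^2$ subject to $(\theta^TLv)^2\le1$, where $\theta$ ranges over a $\frac12$-net of the unit sphere with at most $5^d$ points. Then $v_{\rm ECP}\le4$, while $\sum_iv_iv_i^T$ shows that $v_{\rm CP}\ge d$. Thus $\gamma(5^d)\ge d/4$. If the dimensions of the spans are unbounded, it follows that $\Gamma(m)$ is at least of order $\ln m$.

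Conversely, if $x=\sum_lv_lv_l^T$, then $N(v_lv_l^T)\le(v_l^Tx^+v_l)N(x)$. Summing over $l$ and using Lemma 1(b) gives $\gamma(m)\le\dim\operatorname{span}V$. ■

The three cases occur, respectively, for a single space $\Re^n$, for all the spaces $\Re^n$, and for the unions of their coordinate axes.

**Corollary 2** *Under Assumption 1, for every $x\in K$ there is a centered random $v\in V$ with covariance $x$ such that, for every norm on $\Re^n$,*

$$\mathbb E\|v\|^2\le C\kappa^3\,\mathbb E\|g_x\|^2,$$

*where $g_x$ is the centered Gaussian vector with covariance $x$. Consequently, for every symmetric $A^0$ and every nonzero $x\in K$,*

$$\sup\{v^TA^0v:\ v\in V,\ \|v\|\le1\}\ \ge\ \frac{\langle A^0,x\rangle}{C\kappa^3\,\mathbb E\|g_x\|^2}.$$

**Proof.** Write the element of Theorem 1(b) as $vv^T$, choosing the sign of $v$ uniformly. Taking $b=\theta\theta^T$ shows that $x^{-1/2}v$, regarded as a vector in the range of $x$, is $C\kappa^{3/2}$-subgaussian.

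We use Talagrand's comparison theorem [22] in the form given by van Handel [9, Theorem 1.1]: a centered 1-subgaussian vector is dominated in the convex order by an absolute constant times a standard Gaussian vector. Applied to a squared norm, it gives the first inequality. The second follows by homogeneity, as in Lemma 1(b). ■

For example, replace the constraints of (3) by $\|v\|_p\le1$, where $2\le p<\infty$. The convex relaxation with constraints $x\in K$ and $\sum_ix_{ii}^{p/2}\le1$ then has gap $O(\kappa^3p)$, because $\mathbb E\|g_x\|_p^2\le p$ for every feasible $x$.

## 6 Rank-One Generated Cones

Suppose that the hypotheses of Theorem 3 hold. Then $X$ is the set of elements of $\Lambda$ of rank at most one, which is closed, and $K=\Lambda$. The rank of a face is the rank of its relative interior points.

We use the following facts from Ito and Lourenço [12, Propositions 2.4, 3.6 and 3.7]. Rank is subadditive, and it increases strictly along chains of faces. A face $F$ of rank $n$ is, within its span, the hyperbolicity cone of a polynomial of degree $n$, for which its extreme rays again have rank one. By repeatedly subtracting a maximal multiple of an extreme ray, we see that each relative interior point of $F$ is a sum of exactly $n$ rank-one elements.

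The next lemma is a version of the Barvinok–Pataki bound [3, 17].

**Lemma 8** *A face $F$ of rank $n$ has dimension at least $\max\{n,\ n^2/(2s)\}$. If its dimension is $n$, then it is simplicial.*

**Proof.** Let $p$ be the polynomial of degree $n$ for $F$. Let $y^1,\dots,y^n$ be rank-one elements whose sum is in the relative interior, and put $z(t):=\sum_it_iy^i$. Since $p$ is affine along every rank-one direction, $p(z(t))$ is a multiple of $t_1\cdots t_n$. In particular, $z(t)\in F$ exactly when $t\ge0$. For the same reason, for $t>0$ and $D\in\operatorname{span}F$,

$$\frac{p(z(t)+\eta D)}{p(z(t))}=1+\eta\sum_i\frac{d_i(D)}{t_i}-\eta^2\sum_{i<j}\frac{q_{ij}(D)}{t_it_j}+O(\eta^3),$$

with linear forms $d_i$ and quadratic forms $q_{ij}$. We have $d_i(y^j)=\delta_{ij}$, so the common kernel $L$ of the $d_i$ has dimension $\dim F-n$. If $L=\{0\}$, then $F$ is the simplicial cone generated by the $y^i$.

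For $D\in L$, the sum of the squared eigenvalues of $D$ relative to $z(t)$ equals $2\sum_{i<j}q_{ij}(D)/(t_it_j)$. Varying $t$ shows that each $q_{ij}$ is positive semidefinite on $L$. Since $F$ is pointed, their sum is positive definite on $L$.

Order the pairs $ij$. Call a pair an *edge* if it is the first pair with $q_{ij}(D)\ne0$ for some $D\in L$. The successive common kernels of the $q_{ij}$ are subspaces of $L$, and their dimension drops at each edge. So there are at most $\dim L$ edges.

We claim that every set $I$ of $s+1$ indices contains an edge. The face $F_I:=F(\sum_{i\in I}y^i)$ has dimension at least $s+1$, so it is not polyhedral. Its span therefore contains some $D$ outside $\operatorname{span}\{y^i:i\in I\}$.

For any element of $\operatorname{span}F_I$, the eigenvalues relative to $z(t)$ remain bounded when $t_i=1$ on $I$ and the other $t_j$ range over positive numbers. Hence $d_j(D)=0$ for $j\notin I$. After subtracting $\sum_{i\in I}d_i(D)y^i$, we may assume $0\ne D\in L$. The same boundedness now forces $q_{ij}(D)=0$ unless $i,j\in I$. This proves the claim.

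By Turán's theorem, a graph on $n$ vertices with no independent set of size $s+1$ has at least $n(n/s-1)/2$ edges. Thus $\dim F\ge n/2+n^2/(2s)$. ■

**Proof of Theorem 3.** Let $x$ be feasible for (2). The set of points of $\Lambda$ at which $b^0,\dots,b^m$ take the same values as at $x$ has an extreme point $x'$, and $\dim F(x')\le m+1$. By Lemma 8, $x'$ is a sum of at most $\sqrt{2s(m+1)}\le2\sqrt{sm}$ elements of $X$. Each of them is feasible for (1). Hence $\gamma(m)\le2\sqrt{sm}$, and in particular $\gamma(16s)\le8s$. Theorem 1(a) gives the upper bound.

For the lower bound, we may assume $m\le s$. A polyhedral face of dimension $s$ has rank at least $s$, by considering a maximal chain of its faces. So it is simplicial by Lemma 8.

Take a face $F$ of it with generators $y^1,\dots,y^m$. Since $\Lambda\cap\operatorname{span}F=F$, the coordinate functionals of $F$ are limits of restrictions of elements of $\Lambda^*$. Every C-decomposition of $\sum_iy^i$ consists of multiples of the $y^i$. Applying Lemma 1(a) to the approximating functionals and passing to the limit gives $\gamma(m)\ge m$. ■

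The upper bound has the best possible order. A product of $s$ copies of $\mathcal S^d_+$ has polyhedral faces of dimension at most $s$, so $\gamma(16s)\le8s$. Using the net constraints of Section 5 in each factor, with the total trace as objective, gives $\gamma(s5^d)\ge sd/4$. This example also shows the sharpness of Theorem 1(a).

## 7 Further Extensions

Theorem 2 applies to sections of the semidefinite cone that are not generated by rank-one matrices. Let $K$ be cut out of $\Lambda=\mathcal S^n_+$ by $c$ homogeneous linear equations, and let $X$ be the closure of the union of its extreme rays. The Barvinok–Pataki bound gives $r\le\sqrt{2c+2}$ and $\gamma(k)\le\sqrt{2(c+k+1)}$. Hence $\gamma(m)=O(\ln m)$, with a constant depending only on $c$.

Without a bound on the rank, intermediate growth does occur. Let $X$ consist of the vectors in $\Lambda=\Re^{d^2}_+$ with at most $d$ nonzero entries. Any feasible point of (2) can be replaced by one with the same objective value and at most $\min\{m+1,d^2\}$ nonzero entries. Splitting it into pieces gives $\gamma(m)\le\lceil\sqrt{m+1}\,\rceil$. Coordinate constraints give $\gamma(d^2)\ge d$. So the worst gap in this family is of order $\sqrt m$.

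The construction in Lemma 5(b) uses only mergers, each of which is a decomposition problem with $k$ constraints. For fixed $k$, one sample needs a number of mergers polynomial in $\dim\mathcal H$. The proof of Theorem 1(b), by contrast, relies on a fixed point theorem. We do not know whether it can be made constructive, whether $\kappa^3$ can be replaced by $\kappa$, or whether it extends to rank $r>1$.
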